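# Nested Dif-MAML: Decentralized Meta-Learning with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic meta-learning (MAML) trains a launch model that can be adapted to a new task in a few gradient steps. When the tasks are spread over a network of $K$ agents, the Dif-MAML algorithm of Kayaalp, Vlaski and Sayed reaches a mean-square gradient of $\epsilon^2$ in $O(\epsilon^{-4})$ communication rounds. Its guarantee requires $O(\epsilon^{-4})$ samples per agent for an adjusted objective and $O(\epsilon^{-6})$ for the MAML objective itself. We show that, under the same assumptions, the optimal number of samples for the whole network is $\Theta(\epsilon^{-10/3})$ for both objectives. A diffusion strategy with nested gradient estimates attains this rate with $O(\epsilon^{-10/3}/K)$ samples per agent and $\tilde O(\epsilon^{-2})$ rounds. A matching lower bound holds for all randomized algorithms that use streaming data, and the number of rounds is optimal up to a logarithm. More generally, if the sample Hessians are Lipschitz in $p$-th mean and have bounded $q$-th moments, with $q\ge4$, then the rate $\tilde O(\epsilon^{-3})$ is attainable if and only if $1/p+1/q\le1$.

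## 1 Introduction

A learner that has solved many related tasks should need little data for the next one. MAML [Finn et al., 2017] pursues this goal by training a common initialization, or launch model. This training takes a large amount of data, which is often held by separate agents that can only talk to their neighbors.

Kayaalp et al. [2020] proposed Dif-MAML for this setting. Their main theorem states that, with step size $\mu$, the network centroid reaches a mean-square gradient of $O(\mu)$ within $O(1/\mu^2)$ iterations. It concerns an adjusted objective, in which adaptation uses a stochastic gradient. For the MAML objective, their bound has a further term that is inversely proportional to the inner batch size. Neither bound improves with the number of agents.

One might expect variance reduction to lower the cost to $O(\epsilon^{-3})$, as it does for ordinary risk minimization under the same assumptions. We show that this is impossible, and we find the rate that is possible. Our contributions are as follows.

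- We propose Nested Dif-MAML. Under the assumptions of Kayaalp et al., it needs $O(\epsilon^{-10/3}/K)$ samples per agent. This holds for the one-step MAML objective, with no residual bias, and for the adjusted objective with any fixed number of adaptation steps.
- We prove that $\Omega(\epsilon^{-10/3})$ samples are necessary, even for a centralized learner. We also prove that the number of communication rounds is optimal up to a logarithm.
- We determine how the answer depends on the moment conditions. The optimal exponent is $2+\frac{q}{p(q-1)}$ whenever $1/p+1/q>1$. The original assumptions are the case $p=1$, $q=4$.

| Result | Samples per agent | Rounds |
|---|---|---|
| Dif-MAML, adjusted objective | $O(\epsilon^{-4})$ | $O(\epsilon^{-4})$ |
| Dif-MAML, MAML objective | $O(\epsilon^{-6})$ | $O(\epsilon^{-4})$ |
| Wu et al. [2023], with a server | $O(\epsilon^{-5}/K)$ | $O(\epsilon^{-2})$ |
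| Hu et al. [2021], one agent | $\tilde O(\epsilon^{-4})$ | – |
| **This work, both objectives** | $\Theta(\epsilon^{-10/3}/K)$ | $\tilde\Theta(\epsilon^{-2})$ |

*Table 1: Cost of reaching mean-square gradient $\epsilon^2$. Each earlier result is quoted under its own assumptions. Rounds are for a fixed network.*

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|Z\|_s=(\mathbb E\|Z\|^s)^{1/s}$ for a random $Z$. The conjugate exponent of $s$ is $s'=s/(s-1)$. A batch $\mathcal X$ consists of independent samples, and $Q(w;\mathcal X)$ is the average loss over it. Constants $c,C>0$ may change between lines. They may depend on the problem parameters, but never on $\epsilon$, the dimension or the network.

### 1.1 Problem Formulation

The agents are the nodes of a connected undirected graph. Agent $k$ draws tasks $t$ from a distribution $\pi_k$. A task has a twice continuously differentiable loss $Q_k^{(t)}(w;x)$, $w\in\mathbb R^M$, and a risk $J_k^{(t)}(w)=\mathbb E_xQ_k^{(t)}(w;x)$. For an inner step size $\alpha>0$, the *MAML objective* is

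$$\overline J_k(w)=\mathbb E_t\,J_k^{(t)}\big(w-\alpha\nabla J_k^{(t)}(w)\big).\tag{1}$$

The *adjusted objective* with $N\ge 1$ steps is

$$\widehat J_k(w)=\mathbb E\,J_k^{(t)}(u_N),\qquad u_0=w,\quad u_{n}=u_{n-1}-\alpha\nabla Q_k^{(t)}(u_{n-1};\mathcal X_n),\tag{2}$$

where $\mathcal X_1,\dots,\mathcal X_N$ are independent batches of a fixed size from task $t$. Kayaalp et al. analyze $N=1$. Throughout, $F_k$ denotes either (1) or (2), and $F=\frac1K\sum_kF_k$.

Data are streamed, as in the multi-point model of Arjevani et al. [2023]. In one *query*, an agent names a task it has drawn and at most $n_0$ points. A fresh sample of that task is drawn, and the agent receives the loss, gradient and Hessian at those points. Here $n_0\ge6$ is any fixed number. The number of samples is thus the number of queries. In one *round*, neighbors exchange messages. Dif-MAML fits this model.

An algorithm is *$\epsilon$-accurate* if, on every instance satisfying the assumptions of Section 3.1, in every dimension, the agents' outputs obey

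$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(\hat w_k)\|^2\le\epsilon^2 .$$

### 1.2 Related Work

Fallah et al. [2020] and Ji et al. [2022] analyze single-agent MAML. Objective (1) is a conditional stochastic optimization problem. For such problems, Hu et al. [2020] obtain the rates $\epsilon^{-6}$ and $\epsilon^{-5}$, and Wu et al. [2023] extend them to federated learning. Multilevel Monte Carlo gives $\epsilon^{-4}$, up to logarithms [Hu et al., 2021; Goda and Kitade, 2023; Şen et al., 2026].

Recursive variance reduction gives $\epsilon^{-3}$ for ordinary stochastic optimization [Fang et al., 2018], also over networks [Sun et al., 2020]. Hu et al. [2024] combine it with multilevel estimators. These methods need stochastic gradients that are Lipschitz at least in mean square. A meta-gradient contains a sample Hessian, and the assumptions of Kayaalp et al. do not give it that property. Fradin et al. [2025] study weaker forms of average smoothness for ordinary stochastic optimization, with noise moments of order at most two.

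Our algorithm uses several known tools:

- diffusion [Sayed, 2014] and Chebyshev acceleration [Scaman et al., 2017];
- antithetic multilevel estimators [Blanchet and Glynn, 2015; Goda and Kitade, 2023];
- nested reference points [Zhou et al., 2018], on a binary-tree schedule like that of Arora et al. [2023];
- clipping against heavy tails [Zhang et al., 2020].

Our lower bounds follow the chain method of Carmon et al. [2020], with the Bernoulli masking of Arjevani et al. [2023]. Splitting a chain between distant agents is also standard [Scaman et al., 2017; Sun and Hong, 2019]. Those hard functions are not given as meta-objectives. The main new step is a chain that can be realized as a partial derivative of a loss with Lipschitz Hessian, with dimension-free constants. The realization is a scale-by-scale extension in the spirit of Whitney's extension theorem.

## 2 Nested Dif-MAML

### 2.1 Diffusion (Adapt-then-Combine)

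Let $A$ be the combination matrix of the graph. Let $\tilde A=[\tilde a_{\ell k}]=P(A)$ for a polynomial $P$ with $P(1)=1$. Applying $\tilde A$ takes $\deg P$ rounds. Starting from a common $w_0$, each agent iterates

$$w_{k,i+1}=\sum_{\ell=1}^K\tilde a_{\ell k}\,(w_{\ell,i}-\mu g_{\ell,i}),\tag{3}$$

where $g_{k,i}$ estimates $\nabla F_k(w_{k,i})$.

### 2.2 Stochastic Meta-Gradients

A *draw* of the meta-gradient is a random function $G_k(\cdot)$. Evaluating one draw at two points uses the same task and data at both. The agent first draws a task, whose indices we suppress. Write $U(w;\mathcal X)=w-\alpha\nabla Q(w;\mathcal X)$.

For objective (2), let $G^{[0]}(w)=\nabla Q(w;x)$ and $G_k=G^{[N]}$, where each step of the recursion

$$G^{[n]}(w)=\big(I-\alpha\nabla^2Q(w;\mathcal X)\big)\,G^{[n-1]}\big(U(w;\mathcal X)\big)\tag{4}$$

uses a new inner batch.

For objective (1), draw $\ell\ge0$ with probability $P_\ell\propto2^{-5\ell/4}$. Draw independent batches $\mathcal X,\mathcal X'$ of size $2^\ell$ and one more sample $x$. Let $Y_0(w)=\nabla Q(U(w;\mathcal X);\mathcal X')$. For $\ell\ge1$, split $\mathcal X$ into halves $\mathcal X_1,\mathcal X_2$ and let

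$$Y_\ell(w)=\nabla Q\big(U(w;\mathcal X);\mathcal X'\big)-\frac12\sum_{h=1}^2\nabla Q\big(U(w;\mathcal X_h);\mathcal X'\big).$$

Then set

$$G_k(w)=\big(I-\alpha\nabla^2Q(w;x)\big)\,Y_\ell(w)/P_\ell .\tag{5}$$

In both cases a draw uses $O(1)$ samples in expectation.

### 2.3 Nested Diffusion-based MAML

Let $\epsilon\in(0,\frac12]$ and $m=\lceil\log_2(1/\epsilon)\rceil$. The *level* $j(i)$ of iteration $i$ is the largest $j\le m$ such that $2^j$ divides $i$. If $j(i)<m$, its *reference iteration* is $i^-=i-2^{j(i)}$. The batch sizes $b_j$, the constant $V$ and the set of clipped levels are specified in Section 3.

> **Algorithm 1: Nested Dif-MAML**
>
> For $i=0,\dots,T-1$, with $j=j(i)$, each agent $k$ does the following.
>
> 1. Take a Poisson number, with mean $b_j/K$, of independent draws of $G_k$.
> 2. For each draw, compute $Z=G_k(w_{k,i})$ if $j=m$, and $Z=G_k(w_{k,i})-G_k(w_{k,i^-})$ otherwise.
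> 3. If level $j$ is clipped, project each $Z$ onto the centered ball of radius $Vb_j^{1/p}\|w_{k,i}-w_{k,i^-}\|$.
> 4. Let $s_{k,i}=\frac K{b_j}\sum Z$. Set $g_{k,i}=s_{k,i}$ if $j=m$, and $g_{k,i}=g_{k,i^-}+s_{k,i}$ otherwise.
> 5. Update the launch model by (3).
>
> Agent $k$ outputs $w_{k,i^\star}$, with $i^\star$ uniform on $\{0,\dots,T-1\}$.

## 3 Theoretical Results

### 3.1 Assumptions

Fix $p\in[1,2]$ and $q\in[4,\infty)$. All constants below are positive. Assumptions 1–4 apply to every agent, every task and all $w,u\in\mathbb R^M$.

**Assumption 1 (Lipschitz gradients).** $\|\nabla Q(w;x)-\nabla Q(u;x)\|\le L^x\|w-u\|$, where $\mathbb E(L^x)^2\le L^2$.

**Assumption 2 (Lipschitz Hessians).** $\|\nabla^2Q(w;x)-\nabla^2Q(u;x)\|_p\le\rho\|w-u\|$.

**Assumption 3 (Bounded gradients).** $\mathbb E\|\nabla Q(w;x)\|\le B$.

**Assumption 4 (Bounded noise moments).** $\|\nabla Q(w;x)-\nabla J(w)\|_4\le\sigma_G$ and $\|\nabla^2Q(w;x)-\nabla^2J(w)\|_q\le\sigma_H$.

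**Assumption 5 (Combination matrix).** $A$ is doubly stochastic and primitive. We write $\lambda_2<1$ for the spectral radius of $A-\frac1K\mathbf 1\mathbf 1^{\mathsf T}$.

**Assumption 6 (Bounded initial gap).** $F(w_0)-\inf F\le\Delta$.

For $(p,q)=(1,4)$, these are the hypotheses of Kayaalp et al. They also bound the variability of the task gradients and Hessians. Such bounds follow from Assumptions 1 and 3, and our hard instances satisfy them with any prescribed positive constants.

### 3.2 Regularity of the Meta-Gradients

Define

$$\bar p=\min\{p,\tfrac43\},\qquad\theta=\min\Big\{\frac23,\ \frac{1/2-1/q}{1/p-1/q}\Big\}.$$

Then $\frac12-\theta$ has the sign of $\frac1p+\frac1q-1$. For $(p,q)=(1,4)$ we have $\theta=\frac13$.

**Lemma 1 (Meta-gradient bounds).** *Under Assumptions 1–4, there is a constant $V$ such that each of (4) and (5) satisfies $\mathbb EG_k(w)=\nabla F_k(w)$ for its objective, and*

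$$\|G_k(w)\|_2\le V,\qquad\|G_k(w)-G_k(u)\|_{\bar p}\le V\|w-u\|,\qquad\|G_k(w)-G_k(u)\|_2\le V\|w-u\|^\theta .$$

*In particular, $\nabla F_k$ is $V$-Lipschitz.*

*Proof.* See Appendix B.

### 3.3 Evolution Analysis

We first show that the agents stay close to the centroid $w_{c,i}=\frac1K\sum_kw_{k,i}$, and then study the centroid. The parameters are chosen as follows. Let

$$\mu=\frac1{4V},\qquad T=\Big\lceil\frac{8\Delta}{\mu\epsilon^2}\Big\rceil,\qquad a=\frac{|1-2\theta|}4 .$$

If $\theta<\frac12$, let $j_*=\lceil q'(1-1/p)\log_2(1/\epsilon)\rceil\le m$ and clip the levels $j<j_*$. Otherwise let $j_*=m$ and clip no level. Note that nothing is clipped when $p=1$.

For $j<m$, take $\delta_j\propto2^{-a|j-j_*|}$ with $\sum_{j<m}\delta_j=\frac18$, and let $\delta_m=\frac18$. The batch sizes are

$$b_j=\begin{cases}\lceil(2^j/\delta_j)^{p'}\rceil&\text{if level }j\text{ is clipped},\\ \lceil V^2(2^j\mu\epsilon)^{2\theta}/(\delta_j\epsilon)^2\rceil&\text{if level }j<m\text{ is not clipped},\\ \lceil V^2/(\delta_m\epsilon)^2\rceil&\text{if }j=m.\end{cases}\tag{6}$$

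Finally, choose $\tilde A$ so that

$$\tilde\lambda:=\big\|\tilde A-\tfrac1K\mathbf 1\mathbf 1^{\mathsf T}\big\|\le\frac{\epsilon}{\epsilon+2\Gamma},\qquad\Gamma=2(m+1)V\sqrt{K+1}.\tag{7}$$

**Theorem 1 (Network disagreement).** *Under Assumptions 1–5, for every $i$,*

$$\frac1K\sum_{k=1}^K\mathbb E\|w_{k,i}-w_{c,i}\|^2\le\frac{\mu^2\epsilon^2}4 .$$

*For symmetric $A$, condition (7) can be met with $O\big(\log(K/\epsilon)/\sqrt{1-\lambda_2}\big)$ rounds per iteration. For general $A$, it can be met with $O(\log(1/\epsilon))$ rounds, where the constant depends on $A$.*

*Proof.* See Appendix C.1.

**Theorem 2 (Stationary points).** *Under Assumptions 1–6, for either objective, Algorithm 1 is $\epsilon$-accurate and $\mathbb E\|\nabla F(w_{c,i^\star})\|^2\le\epsilon^2/2$. It runs for $O(\epsilon^{-2})$ iterations. The expected number of samples used by each agent is at most*

$$\frac CK\times\begin{cases}\epsilon^{-2-q'/p}&\text{if }1/p+1/q>1,\\ \epsilon^{-3}\log^3(1/\epsilon)&\text{if }1/p+1/q=1,\\ \epsilon^{-3}&\text{if }1/p+1/q<1.\end{cases}$$

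*Proof.* See Appendix C.2.

When $1<p<q'$, both continuity bounds of Lemma 1 matter. For example, at $(p,q)=(6/5,4)$ the same analysis without clipping gives the exponent $22/7$ instead of $28/9$.

### 3.4 Lower Bounds

The next two theorems hold for either objective and for any positive values of $\alpha,L,\rho,B,\sigma_G,\sigma_H,\Delta$. Algorithms may be randomized, share their randomness and send arbitrary messages.

**Theorem 3 (Necessary samples).** *Let $1/p+1/q\ge1$ and $\epsilon\le c$. On any network, every $\epsilon$-accurate algorithm has an instance on which its expected total number of samples is at least $c\,\epsilon^{-2-q'/p}$. The instance has three tasks, shared by all agents.*

*Proof.* See Appendix D.4.

**Theorem 4 (Necessary communication).** *Let $\epsilon\le c$, and suppose that two sets of at least $K/4$ agents each are at graph distance $D\ge1$. Every $\epsilon$-accurate algorithm whose expected number of queries is bounded independently of the dimension needs at least $cD\epsilon^{-2}$ rounds in the worst case. This holds even for noise-free losses.*

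*Proof.* See Appendix D.5.

On a ring with weights $1/3$, both $D$ and $1/\sqrt{1-\lambda_2}$ are of order $K$. The bound of $O\big(\epsilon^{-2}\log(K/\epsilon)/\sqrt{1-\lambda_2}\big)$ rounds is therefore optimal in the worst case, up to its logarithm. Theorems 2 and 3 together give the main conclusion.

**Corollary 1 (Optimal sample complexity).** *Under the assumptions of Kayaalp et al., for either objective and on every connected network, the optimal expected total number of samples is $\Theta(\epsilon^{-10/3})$. Algorithm 1 attains it and divides it equally among the agents. For general $(p,q)$, the rate $\tilde O(\epsilon^{-3})$ is attainable if and only if $1/p+1/q\le1$.*

## 4 Conclusion

We determined the dimension-free sample complexity of decentralized meta-learning under the assumptions used for Dif-MAML. The exponent $10/3$ shows that meta-learning is strictly harder than ordinary risk minimization with the same losses. The optimal rate is compatible with linear speedup and nearly optimal communication.

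Our bounds are sharp in $\epsilon$ and $K$; we have not optimized the other parameters. We leave open the effect of revisiting stored samples, a matching lower bound when $1/p+1/q<1$, and the multi-step version of objective (1).

# APPENDIX

## A Consequences of the Assumptions for Batches

Fix a task and a batch $\mathcal X$ of size $n$. Write $r=\|w-u\|$, $H(w)=\nabla^2Q(w;\mathcal X)$, $U(w)=U(w;\mathcal X)$ and $e(w)=\nabla Q(w;\mathcal X)-\nabla J(w)$. We claim that

$$\|\nabla Q(w;\mathcal X)\|_4+\|H(w)\|_q\le C,\qquad\|\nabla Q(w;\mathcal X)-\nabla Q(u;\mathcal X)\|_4+\|U(w)-U(u)\|_4\le Cr,\tag{8}$$

$$\|H(w)-H(u)\|_{\bar p}\le\rho r,\qquad\|H(w)-H(u)\|_2\le Cr^\theta,\tag{9}$$

$$\|e(w)\|_4\le C/\sqrt n,\qquad\|e(w)-e(u)\|_4\le Cr/\sqrt n .\tag{10}$$

*Proof.* Assumptions 1 and 3 allow differentiation under the expectation. Hence $\|\nabla J\|\le B$, $\|\nabla^2J\|\le L$, and $\nabla^2J$ is $\rho$-Lipschitz.

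Assumption 4 and Minkowski's inequality give the first part of (8). The second part follows by integrating $H$ along the segment from $u$ to $w$ and using $q\ge4$.

Minkowski's inequality also gives $\|H(w)-H(u)\|_p\le\rho r$. For $\theta_0=(\frac12-\frac1q)/(\frac1p-\frac1q)$, Hölder's inequality gives $\|\cdot\|_2\le\|\cdot\|_p^{\theta_0}\|\cdot\|_q^{1-\theta_0}$. So $\|H(w)-H(u)\|_2\le C\min\{1,r^{\theta_0}\}\le Cr^\theta$, which proves (9).

For independent centered copies of a vector $Z$, expanding the fourth power gives $\mathbb E\|\sum_{h\le n}Z_h\|^4\le3n^2\mathbb E\|Z\|^4$. Together with (8) for a single sample, this proves (10). ∎

## B Proof of Lemma 1

All bounds are uniform in the task, so we condition on it. Let $(s,\vartheta)$ denote either $(\bar p,1)$ or $(2,\theta)$.

### B.1 The Adjusted Objective

We use induction on the number of steps. For $G^{[0]}$, the claims follow from (8), because $\min\{1,r\}\le r^\theta$.

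Suppose that they hold for $G=G^{[n-1]}$. The $n$-step objective is the expectation of the $(n-1)$-step objective at $U(w)$. The latter objective has a bounded gradient, and $U$ has an integrable Lipschitz constant. Dominated convergence therefore shows that (4) is unbiased. Conditioning on $\mathcal X$ gives $\|G^{[n]}(w)\|_2\le C(1+\alpha\|H(w)\|_2)\le C$. Moreover,

$$\|G^{[n]}(w)-G^{[n]}(u)\|\le\alpha\|H(w)-H(u)\|\,\|G(U(w))\|+(1+\alpha\|H(u)\|)\,\|G(U(w))-G(U(u))\| .$$

Condition on $\mathcal X$, apply the induction hypothesis, and then use Cauchy–Schwarz on the second term. By (8) and (9),

$$\|G^{[n]}(w)-G^{[n]}(u)\|_s\le C\|H(w)-H(u)\|_s+C(1+\alpha\|H(u)\|_4)\,\|U(w)-U(u)\|_4^\vartheta\le Cr^\vartheta .$$

### B.2 The MAML Objective

We first show that, for fixed $\ell$ and $n=2^\ell$,

$$\|Y_\ell(w)\|_2\le C/n,\qquad\|Y_\ell(w)-Y_\ell(u)\|_2\le Cr/\sqrt n .\tag{11}$$

For $\ell=0$ this follows from (8). For $\ell\ge1$, put $U_h=U(w;\mathcal X_h)$, so that $U(w;\mathcal X)=(U_1+U_2)/2$. By (10) and (8),

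$$\|U_1-U_2\|_4\le C/\sqrt n,\qquad\|U_h(w)-U_h(u)\|_4\le Cr .$$

Let $e'$ be the gradient noise of $\mathcal X'$, and let $S(y,z)=\nabla J(\frac{y+z}2)-\frac12\nabla J(y)-\frac12\nabla J(z)$. Then

$$Y_\ell(w)=S(U_1,U_2)+\Big[e'\big(\tfrac{U_1+U_2}2\big)-\tfrac12e'(U_1)-\tfrac12e'(U_2)\Big].$$

We have $S(y,y)=0$, and both partial derivatives of $S$ have norm at most $\rho\|y-z\|/4$. Hence $\|S(y,z)\|\le\rho\|y-z\|^2$ and

$$\|S(y,z)-S(\tilde y,\tilde z)\|\le\rho\big(\|y-z\|+\|\tilde y-\tilde z\|\big)\big(\|y-\tilde y\|+\|z-\tilde z\|\big).$$

By Cauchy–Schwarz, $S(U_1,U_2)$ satisfies (11).

Given $\mathcal X$, inequality (10) bounds the $L^2$ norm of the bracket by $C\|U_1-U_2\|/\sqrt n$. It bounds the increment of the bracket by $C\sum_h\|U_h(w)-U_h(u)\|/\sqrt n$. Taking expectations proves (11).

Now let $Y=Y_\ell/P_\ell$ with $\ell$ random. By (11), with sums over $n=1,2,4,\dots$,

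$$\mathbb E\|Y(w)\|^2\le C\sum n^{5/4-2}\le C,$$

$$\mathbb E\|Y(w)-Y(u)\|^{4/3}\le C\sum n^{5/12}(r/\sqrt n)^{4/3}\le Cr^{4/3},$$

$$\mathbb E\|Y(w)-Y(u)\|^2\le C\sum n^{5/4}(r^2/n)^{2/3}(n^{-2})^{1/3}\le Cr^{4/3}.$$

Since $\bar p\le\frac43$ and $\theta\le\frac23$, these bounds imply $\|Y(w)-Y(u)\|_s\le Cr^\vartheta$. The sample $x$ in (5) is independent of $Y$. Splitting the increment of the product as in B.1 and using (8) and (9) gives the three bounds of the lemma.

Finally, $\sum_{\ell\le\bar\ell}\mathbb EY_\ell(w)$ telescopes to $\mathbb E\nabla J(U(w;\mathcal X))$ with $|\mathcal X|=2^{\bar\ell}$. By (10), this tends to $\nabla J(w-\alpha\nabla J(w))$. Therefore the mean of (5), given the task, is $(I-\alpha\nabla^2J(w))\nabla J(w-\alpha\nabla J(w))$. Averaging over tasks gives $\nabla\overline J_k(w)$. ∎

## C Proofs for Evolution Analysis

We use the following fact about Poisson sums. Given the past, $s_{k,i}$ has mean $\mathbb EZ$ and variance $\frac K{b_j}\mathbb E\|Z\|^2$, where $Z$ is the summand after any clipping. The variables $s_{k,i}$ of different agents are conditionally independent.

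### C.1 Proof of Theorem 1

Since $\mathbb E\|Z\|^2\le4V^2$ and $b_j\ge1$, we have $\|s_{k,i}\|_2\le2V\sqrt{K+1}$. Levels strictly increase along $i,i^-,(i^-)^-,\dots$, so $g_{k,i}$ is a sum of at most $m+1$ such terms. Hence $\|g_{k,i}\|_2\le\Gamma$.

Let $\mathcal D_i^2$ denote the disagreement in the theorem. The rows and columns of $\tilde A$ sum to one. Subtracting the centroid from (3) therefore gives

$$\mathcal D_{i+1}\le\tilde\lambda\,(\mathcal D_i+\mu\Gamma).$$

Since $\mathcal D_0=0$, condition (7) and induction give $\mathcal D_i\le\mu\epsilon/2$.

For $\tilde A=A^n$, the quantity $\tilde\lambda$ decays geometrically in $n$ because $\lambda_2<1$. If $A$ is symmetric and $\lambda_2=0$, one round suffices. If $A$ is symmetric and $\lambda_2>0$, take $\tilde A=T_n(A/\lambda_2)/T_n(1/\lambda_2)$, where $T_n$ is the Chebyshev polynomial. Then $\tilde\lambda\le1/T_n(1/\lambda_2)\le2(1+\sqrt{1-\lambda_2})^{-n}$. ∎

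### C.2 Proof of Theorem 2

Let $v_i=\frac1K\sum_kg_{k,i}$, so that $w_{c,i+1}=w_{c,i}-\mu v_i$. Define

$$e_i=v_i-\frac1K\sum_k\nabla F_k(w_{k,i}),\qquad\Sigma=\sum_{i<T}\mathbb E\|v_i\|^2<\infty .$$

We prove an intermediate lemma and then conclude.

**Lemma 2 (Accumulated gradient error).** $\sum_{i<T}\mathbb E\|e_i\|^2\le\frac3{32}T\epsilon^2+\frac1{32}\Sigma$.

*Proof.* If $j(i)<m$, set

$$\zeta_i=e_i-e_{i^-},\qquad r_{k,i}=\|w_{k,i}-w_{k,i^-}\|,\qquad r_i^2=\frac1K\sum_kr_{k,i}^2 .$$

If $j(i)=m$, set $\zeta_i=e_i$ and $r_i=0$. With $j=j(i)$, we claim that

$$\mathbb E\big[\|\zeta_i\|^2\mid\text{past}\big]\le\delta_j^2\Big(\epsilon^2+\frac{r_i^2}{(2^j\mu)^2}\Big).\tag{12}$$

At level $m$, the left side is at most $V^2/b_m\le\delta_m^2\epsilon^2$.

At any other unclipped level, it is at most $\frac{V^2}{b_j}\cdot\frac1K\sum_kr_{k,i}^{2\theta}$. Then (12) follows from (6) and the inequality $x^{2\theta}\le h^{2\theta}(1+x^2/h^2)$ with $h=2^j\mu\epsilon$.

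At a clipped level we have $1<p<q'\le\frac43$, so $\|Z\|_p\le Vr_{k,i}$ before clipping. If $r_{k,i}=0$, then $Z=0$. Otherwise let $h=Vb_j^{1/p}r_{k,i}$ be the radius. Clipping moves the mean by at most

$$h^{1-p}\,\mathbb E\|Z\|^p\le Vr_{k,i}\,b_j^{-1/p'},$$

and leaves a second moment of at most

$$h^{2-p}\,\mathbb E\|Z\|^p\le V^2r_{k,i}^2\,b_j^{2/p-1}.$$

The squared bias and the variance of $\zeta_i$ are thus each at most $V^2r_i^2b_j^{-2/p'}$. Since $2V^2\mu^2\le1$, the choice (6) gives (12).

Next, $e_i$ is the sum of $\zeta_n$ over $n=i,i^-,(i^-)^-,\dots$, a sequence that ends at level $m$ and meets each level at most once. Since $\sum_{j\le m}\delta_j=\frac14$, Cauchy–Schwarz gives $\|e_i\|^2\le\frac14\sum_n\|\zeta_n\|^2/\delta_{j(n)}$. An index $n$ of level $j<m$ occurs in this sum only if $n\le i<n+2^j$. Hence

$$\sum_{i<T}\mathbb E\|e_i\|^2\le\frac{T\epsilon^2}{16}+\frac14\sum_{j<m}\delta_j\sum_{n<T:\,j(n)=j}\frac{\mathbb Er_n^2}{2^j\mu^2}.\tag{13}$$

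The deviations from the centroid average to zero. Theorem 1 therefore gives

$$\mathbb Er_n^2\le\mathbb E\|w_{c,n}-w_{c,n^-}\|^2+\mu^2\epsilon^2\le2^j\mu^2\sum_{i=n^-}^{n-1}\mathbb E\|v_i\|^2+\mu^2\epsilon^2 .$$

The intervals $[n^-,n)$ of one level are disjoint. So the innermost sum in (13) is at most $\Sigma+T\epsilon^2$, and the lemma follows. ∎

*Accuracy.* By Lemma 1 and Theorem 1, the vector $\frac1K\sum_k\nabla F_k(w_{k,i})-\nabla F(w_{c,i})$ has mean square at most $\epsilon^2/64$. With Lemma 2, this gives

$$\sum_{i<T}\mathbb E\|v_i-\nabla F(w_{c,i})\|^2\le\tfrac7{32}T\epsilon^2+\tfrac1{16}\Sigma .$$

Smoothness and $\mu V=\frac14$ give the descent relation

$$F(w_{c,i+1})\le F(w_{c,i})-\frac\mu2\Big(\|\nabla F(w_{c,i})\|^2+\tfrac34\|v_i\|^2-\|v_i-\nabla F(w_{c,i})\|^2\Big).$$

Sum over $i$ and take expectations. The term $\frac34\Sigma$ absorbs $\frac1{16}\Sigma$, so

$$\mathbb E\|\nabla F(w_{c,i^\star})\|^2\le\frac{2\Delta}{\mu T}+\frac7{32}\epsilon^2\le\frac{\epsilon^2}2 .$$

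By Theorem 1, the root-mean-square gradient at the agents' outputs is at most $\epsilon/\sqrt2+\epsilon/8<\epsilon$.

*Samples.* At most $T2^{-j}$ positive indices below $T$ have level $j$. The expected number of samples per agent is therefore at most

$$\frac CK\Big(b_m+T2^{-m}b_m+T\sum_{j<m}2^{-j}b_j\Big).$$

The first two terms are $O(\epsilon^{-3})$, and rounding in (6) adds at most $2$ to the last sum. If $a>0$, then $\delta_j\ge c\,2^{-a|j-j_*|}$.

Suppose that $\theta<\frac12$. Since $a<1/p$, we have $ap'<p'-1$ whenever $p>1$. The clipped levels, if there are any, contribute at most

$$C\sum_{j<j_*}2^{j(p'-1)+ap'(j_*-j)}\le C2^{j_*(p'-1)}\le C\epsilon^{-q'/p}.$$

Since $2a<1-2\theta$, the other levels contribute at most

$$C\epsilon^{2\theta-2}\sum_{j\ge j_*}2^{-j(1-2\theta)+2a(j-j_*)}\le C\epsilon^{2\theta-2+(1-2\theta)q'(1-1/p)}=C\epsilon^{-q'/p}.$$

The last equality uses $2\theta\big(1-q'(1-\frac1p)\big)=2\theta q'(\frac1p-\frac1q)=2-q'$.

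If $\theta=\frac12$, then $\delta_j=1/(8m)$ and the sum is $O(m^3/\epsilon)$. If $\theta>\frac12$, the sum is at most $C\epsilon^{2\theta-2}\sum_{j<m}2^{j(2\theta-1)+2a(m-j)}\le C/\epsilon$. Multiplying by $T=O(\epsilon^{-2})$ completes the proof. ∎

## D Proofs for Lower Bounds

Symbols introduced in this appendix are local to it, and $C$ now denotes an absolute constant. By translation, we take $w_0=0$.

We build a function $f$ whose variables must be discovered in a fixed order. We then make $f$ a partial derivative of a task loss, so that the inner gradient step inserts $-f$ into the meta-objective. To keep the Hessian of that loss Lipschitz, the part of $f$ that varies on a length scale $d$ must have size $O(d^2)$. We achieve this by replacing each completed part of the chain with a single coarser variable.

### D.1 A Chain Organized as a Tree

Fix a smooth function $\psi$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$ and $\psi'>0$ on $(1,2)$. Put

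$$\phi(z)=\psi(z-2),\qquad\Phi(z)=\psi\Big(\frac{z+9}7\Big),\qquad c_1=\frac1{21}\min_{[-1,4]}\Phi'\in(0,1).$$

Let $\mathcal V$ be the complete binary tree of height $m$. Write $|v|$ for the height of node $v$, and number the leaves $1,\dots,2^m$ from the left. For $0<d\le1/30$, let

$$d_j=2^{(j-m)/2}d,\qquad a_j=2^{-j/4}d_j^2,\qquad W_0=a_0,\qquad W_j=2W_{j-1}+a_j .$$

Since $\sum_{j\ge0}2^{-j/4}<7$, we have $W_j\le7d_j^2$.

For $z\in\mathbb R^{\mathcal V}$ and a leaf $v$, let $f_v=h_v=a_0\Phi(z_v)$. For a node $v$ of height $j\ge1$, with left child $l$ and right child $r$, let

$$h_v=2W_{j-1}\psi(z_v)+a_j\Phi(z_v)\big[1-(1-\psi(z_v))(1-\phi(z_r))\big],$$

$$f_v=h_v+(1-\psi(z_v))\big[f_l+\phi(z_l)f_r\big].$$

Set $f=f_{\rm root}$. Expanding the recursion gives $f=\sum_v\Pi_vh_v$, where $\Pi_v$ is the product of the following *gates*:

- $1-\psi(z_u)$ for each proper ancestor $u$ of $v$;
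- $\phi(z_u)$ for each $u$ that is the left sibling of $v$ or of an ancestor of $v$.

There are at most two gates of each height, and all have height at least $|v|$. Write $\partial_v=\partial/\partial z_v$.

**Lemma 3 (Properties of the chain).**

*(a) $0\le f\le7d^2$, and $f$ is nondecreasing in each variable.*

*(b) Each $z$ lies in the closed support of $\Pi_v$ for at most two nodes $v$ of each height.*

*(c) $\sum_{v:\,\partial_vf(z)\ne0}d_{|v|}^2z_v^2\le\frac14$.*

*(d) If all $z_v\ge-1$ and $z_{\rm root}<4$, then $\partial_vf(z)\ge3c_1d_0d_{|v|}$ for some $v$.*

*Proof.* (a) We show by induction that $f_v$ is nondecreasing with values in $[0,W_{|v|}]$. The function $E=f_l+\phi(z_l)f_r$ is nondecreasing with values in $[0,2W_{j-1}]$. So is $(1-\psi(z_v))E+2W_{j-1}\psi(z_v)$. The remaining term of $f_v$ is nondecreasing with values in $[0,a_j]$.

(b) Take two distinct nodes of equal height that are not siblings. Let $l$ be the left child of their lowest common ancestor. One node has the gate $1-\psi(z_l)$, which is supported on $z_l\le2$. The other has the gate $\phi(z_l)$, which is supported on $z_l\ge3$. Their supports are therefore disjoint.

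(c) If $\partial_vf\ne0$, then $|z_v|\le5$. If $v$ has parent $u$, then $\partial_vf=\Pi_u\,\partial_vf_u$. By (b), at most four nodes of each height contribute. The sum is therefore at most $100\sum_jd_j^2\le200d^2<\frac14$.

(d) Walk down from the root. Move to the left child if $z_l<4$, and otherwise to the right child if $z_r<4$. Stop if neither applies or if a leaf is reached. Every visited node has $z_v\in[-1,4)$.

For a visited node $v$, let $\xi_v$ be the product of $1-\psi(z_u)$ over its proper ancestors. Give the last node the weight $\xi_v$, and every other visited node the weight $\xi_v\psi(z_v)$. These weights telescope to a total of one.

Whenever the walk moves right, $\phi(z_l)=1$. Together with monotonicity, this gives $\partial_vf\ge\xi_v\,\partial_vf_v$. Also, $\partial_vf_v\ge a_{|v|}\Phi'(z_v)\psi(z_v)$. At the last node the factor $\psi(z_v)$ can be dropped, because that node is a leaf or has $\phi(z_r)=1$. Thus $\partial_vf$ is at least $21c_1a_{|v|}$ times the weight of $v$.

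Some visited node has weight at least $2^{-|v|/4}/7$. For that node, $\partial_vf\ge3c_12^{-|v|/2}d_{|v|}^2=3c_1d_0d_{|v|}$. ∎

### D.2 The Hard Tasks

Fix $\beta\in(0,1]$ with $N\alpha\beta\le1$, where $N=1$ for objective (1). For a small absolute constant $c_0\in(0,1]$, set

$$d=\frac{\alpha\beta}{30},\qquad\eta=c_0\alpha\beta,\qquad\nu=\alpha\beta\eta,\qquad\kappa_j=c_1\nu\,2^{-j/2}.$$

Let $\gamma,\tau,\omega\in(0,1]$ satisfy

$$\gamma\tau^{1/q-1}\le1,\qquad\omega\tau^{1/p-1}\le1,\qquad\gamma/\omega\le d/2 .\tag{14}$$

Choose $m$ so that $\gamma/\sqrt2<\sqrt\omega\,d_0\le\gamma$. Then $m\ge2$ and

$$2^m=d^2/d_0^2\ge d^2\omega/\gamma^2 .\tag{15}$$

Put $\ell=d_0/\sqrt\omega$. Then $d_0\le\ell\le d$ and $\omega\ell\le\gamma$.

The model vector is $w=(y/\sqrt\omega,\,s)$, where $s\in\mathbb R$ and $y\in\mathbb R^{\mathcal V\times\{1,\dots,\Lambda\}}$ for a large integer $\Lambda$. Let $y^j$ collect the entries of $y$ that belong to nodes of height $j$. Each node has a *key* $\iota_v\in\{1,\dots,\Lambda\}$, and we substitute $z_v=y_{v,\iota_v}/d_{|v|}$. Each leaf $v$ has agent weights $u_{k,v}\in[0,4]$ with $\frac1K\sum_ku_{k,v}=1$. Define

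$$\zeta(y)=1-\psi(\|y\|),\qquad\chi(s)=\int_{-\infty}^s\big(1-\psi(|t|)\big)\,dt,$$

$$f^0_k=\zeta\sum_{|v|=0}u_{k,v}\Pi_vh_v,\qquad f^j=\zeta\sum_{|v|=j}\Pi_vh_v\quad(j\ge1).$$

Thus $\chi$ is bounded and nondecreasing, it vanishes on $(-\infty,-2]$, and $\chi'=1$ on $[-1,1]$. For a sample $x\sim\mathrm{Bernoulli}(\tau)$, let

$$R_k(w;x)=\frac x\tau\,\ell\,\chi(s/\ell)\,f_k^0(y)+\sum_{j=1}^md_j\,\chi(s/d_j)\,f^j(y).\tag{16}$$

Write $\varphi(b)=\frac12\sqrt{1+\|b\|^2}$. Each agent has three equally likely tasks:

$$Q_k^{(1)}=\beta\big(s+\eta R_k(w;x)\big),\qquad Q^{(2)}=-\beta s,\qquad Q^{(3)}=\beta\Big(\varphi(s)+\sum_{j=0}^m\kappa_j\varphi(y^j)\Big).$$

**Lemma 4 (Admissibility).** *These tasks satisfy Assumptions 1–4 with all constants at most $C\beta$. Moreover, $\mathbb E\|\nabla R_k(w;x)\|+\mathbb E\|\nabla^2R_k(w;x)\|\le C$.*

*Proof.* For a unit vector $\xi$ in $y$-space, let

$$n_j=d_j+\sum_{i\ge j-1}2^{(j-i)/2}\|\xi^i\| .$$

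Young's convolution inequality gives $\sum_jn_j^2\le C$. We claim that

$$|\partial_\xi^bf^j|\le Cd_j^{2-b}n_j^b\qquad(0\le b\le3),\tag{17}$$

and that the same holds for $f_k^0$ with $j=0$.

Consider $\zeta\Pi_vh_v/(7d_j^2)$ with $|v|=j$. It is a product of factors bounded by one. The $b$-th derivative of each factor along $\xi$ is at most $(Ct)^b$, where

- $t=1$ for $\zeta$;
- $t=\|\xi^i\|/d_i$ for a gate of height $i$;
- $t=\|\xi^j\|/d_j+\|\xi^{j-1}\|/d_{j-1}$ for $h_v/(7d_j^2)$, without the second term if $j=0$.

By the Leibniz rule, the $b$-th derivative of the product is at most $(C\sum t)^b\le(Cn_j/d_j)^b$. By Lemma 3(b), at most two nodes contribute at any point. This proves (17).

Let $R^+$ be the sum over $j\ge1$ in (16). For $a+b\le3$,

$$|\partial_s^a\partial_\xi^bR^+|\le C\sum_j|\chi^{(a)}(s/d_j)|\,d_j^{3-a-b}\,n_j^b .$$

This is at most $C$ in every case. If $a+b\le2$, use $\sum_jd_j\le C$. If $b\ge2$, use $\sum_jn_j^2\le C$. If $a\ge2$, only indices with $1<|s|/d_j<2$ contribute, and there are at most two of them. By polarization, the first three derivatives of $R^+$ have operator norm at most $C$. Passing from $(y,s)$ to $w$ does not increase these norms, since $\omega\le1$.

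In the variable $w$, the $i$-th derivative of $\ell\chi(s/\ell)f_k^0$ has norm at most $Cd_0^2\ell^{1-i}=C\omega\ell^{3-i}$ for $i\le3$, by (17). Hence, uniformly in $w$,

$$\|\nabla R_k\|+\|\nabla^2R_k\|\le C(1+\gamma x/\tau),\qquad\|\nabla^3R_k\|\le C(1+\omega x/\tau).$$

By (14), $\|\gamma x/\tau\|_q\le1$ and $\|\omega x/\tau\|_p\le1$. This proves the claims for task 1. Task 2 is linear. For task 3, the first three derivatives of $\varphi$ are bounded by an absolute constant in every dimension, and $\sum_j\kappa_j\le4$. ∎

**Lemma 5 (Large meta-gradient).** *If $c_0$ is small enough, then for either objective $F(0)-\inf F\le C\beta$. Moreover, with $c_2=\beta\nu c_1/72$,*

$$\|\nabla F(w)\|>c_2\gamma/\sqrt2\qquad\text{whenever }\|y\|>1\text{ or }z_{\rm root}<4 .$$

*Proof.* We first compute the meta-objective of each task. Task 2 gives $-\beta s$ plus a constant.

In task 3, an inner step acts separately and radially on each block $s,y^0,\dots,y^m$. It maps the radius $t$ to $t-ht/(2\sqrt{1+t^2})$ for some $0<h\le1/N$. The $N$-fold composition of this map fixes $0$ and has derivative in $[\frac12,1]$. So the meta-objective is $\beta\Psi$, where $\Psi$ is minimized at $0$ and

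$$\partial_s\Psi=\varsigma(s)\,s,\qquad\nabla_{y^j}\Psi=\kappa_j\,\varsigma_j(y^j)\,y^j,\qquad\frac1{8\sqrt{1+\|b\|^2}}\le\varsigma(b),\,\varsigma_j(b)\le\frac12 .\tag{18}$$

For task 1, let $\beta\varepsilon_i$ be the largest distance between the gradient of the $i$-step meta-objective and $\beta e_s$, where $e_s$ is the unit vector along $s$. Lemma 4 and the chain rule give $\varepsilon_0\le C\eta$ and $1+\varepsilon_i\le(1+C\alpha\beta\eta)(1+\varepsilon_{i-1})$. Since $N\alpha\beta\le1$, it follows that $\varepsilon_N\le C\eta$. Writing $\tilde F=3F/\beta$, we obtain

$$|\partial_s\tilde F-\partial_s\Psi|\le C\eta\quad\text{everywhere}.\tag{19}$$

On the strip $|s|\le s_0:=\alpha\beta/2$ there is an exact formula. Since $\partial_sR_k\ge0$ for every sample, the first inner step of task 1 lands in $\{s\le-s_0\}$. This holds for both exact and stochastic steps. Since $s_0>2d$, the loss equals $\beta s$ on a neighborhood of that half-space. The meta-objective of task 1 is therefore $\beta s-N\alpha\beta^2-\beta\nu\,\partial_s\mathbb ER_k$. With $R=\frac1K\sum_k\mathbb ER_k$,

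$$\tilde F=\text{const}+\Psi-\nu\,\partial_sR\qquad(|s|\le s_0).\tag{20}$$

We now bound the gradient in the variables $(y,s)$.

*Case 1: $|s|\ge s_0$.* By (18), $|\partial_s\Psi|\ge s_0/12$. For small $c_0$, (19) shows that $\partial_s\tilde F$ has the sign of $s$ and magnitude at least $s_0/24\ge d_0/24$.

In particular, the infimum of $F$ equals its infimum over the strip. Since $0\le\partial_sR\le7d^2$, formula (20) gives $F(0)-\inf F\le C\beta$.

*Case 2: $d_0\le|s|<s_0$.* By (17) and $\ell\ge d_0$, we have $|\partial_s^2R|\le C\sum_{j:\,d_j\le|s|}d_j\le C|s|$. For small $c_0$, (18) and (20) give $|\partial_s\tilde F|\ge|s|/24\ge d_0/24$.

*Case 3: $|s|<d_0$ and $\|y\|>1$.* When $|s|<d_0$ we have $\partial_sR=\zeta f$, so

$$\nabla_y\tilde F=\nabla_y\Psi+\nu f\,\psi'(\|y\|)\frac y{\|y\|}-\nu\zeta\,\nabla_yf .$$

Consider the coordinates in which $\nabla_yf$ vanishes. By Lemma 3(c), the restriction of $y$ to them has norm at least $\|y\|-\frac12\ge\|y\|/2$. In each of them, the entry of $\nabla_y\tilde F$ equals the entry of $y$ times a number that is at least $\kappa_m/(12\|y\|)$. Hence $\|\nabla_y\tilde F\|\ge\kappa_m/24\ge c_1\nu d_0/24$.

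*Case 4: $|s|<d_0$, $\|y\|\le1$ and $z_{\rm root}<4$.* Here $\zeta=1$ and $\nabla\zeta=0$. For a node $v$ of height $j$,

$$\frac{\partial\tilde F}{\partial y_{v,\iota_v}}=\nu\Big(\varsigma_j\,c_1d_0z_v-\frac{\partial_vf}{d_j}\Big),\qquad\varsigma_j\in[\tfrac1{12},\tfrac12].$$

If some $z_v<-1$, this derivative is at most $-c_1\nu d_0/12$, by Lemma 3(a). Otherwise Lemma 3(d) supplies a node, with $z_v<4$, at which it is at most $\nu(2c_1d_0-3c_1d_0)=-c_1\nu d_0$.

In all cases, $\|\nabla_{(y,s)}F\|\ge c_2d_0$. Therefore $\|\nabla_wF\|\ge c_2\sqrt\omega\,d_0>c_2\gamma/\sqrt2$. ∎

From now on, fix $\beta$ so small that $C\beta$ is below all the prescribed constants, and set $\gamma=3\epsilon/c_2$. The instances then satisfy our assumptions for every choice of keys, and the bound of Lemma 5 exceeds $2\epsilon$.

### D.3 Hiding the Keys

Draw the keys independently and uniformly. For an integer $b\ge0$, let $\mathcal V_b$ be the set of nodes whose subtrees contain only leaves numbered at most $b$. Define the *$b$-truncated losses* by replacing $\psi(z_v)$ and $\phi(z_v)$ with $0$ for all $v\notin\mathcal V_b$. Call a point *$b$-lucky* if $\|y\|\le2$ and $z_v\ge1$ for some $v\notin\mathcal V_b$.

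**Lemma 6 (Information in a query).**

*(a) Near a point that is not $b$-lucky, the losses equal their $b$-truncations.*

*(b) The $b$-truncated losses of agent $k$ depend only on the keys in $\mathcal V_b$ and, if $x\,u_{k,b+1}\ne0$, on the key of leaf $b+1$.*

*(c) A point that is independent of the keys outside $\mathcal V_b$ is $b$-lucky with probability at most $4/(d_0^2\Lambda)$.*

*(d) If $b<2^m$ and $w$ is not $b$-lucky, then $\|\nabla F(w)\|>2\epsilon$.*

*Proof.* (a) Near such a point, either $\zeta$ vanishes or all the replaced factors vanish.

(b) A variable $z_v$ enters only through $\psi(z_v)$, through $\phi(z_v)$, and through $\Phi(z_v)$ in the term $\Pi_vh_v$. If $v\notin\mathcal V_b$ is not a leaf, its right child is also outside $\mathcal V_b$, so truncation makes $h_v=0$.

Now let $v$ be a leaf numbered above $b+1$. Let $l$ be the left child of the lowest common ancestor of $v$ and leaf $b+1$. Then $l\notin\mathcal V_b$ and $\phi(z_l)$ is a gate of $v$, so truncation makes $\Pi_v=0$. Only leaf $b+1$ remains, and its term carries the factor $x\,u_{k,b+1}$.

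(c) If $\|y\|\le2$, at most $4/d_0^2$ entries of $y$ are $d_0$ or larger. Each of them is the key entry of a node outside $\mathcal V_b$ with probability at most $1/\Lambda$.

(d) The root lies outside $\mathcal V_b$, so $\|y\|>2$ or $z_{\rm root}<1$. Apply Lemma 5. ∎

### D.4 Proof of Theorem 3

Take $u_{k,v}=1$, $\tau=\gamma^{q'}$ and $\omega=\tau^{1-1/p}$. The first two conditions in (14) hold with equality. Since $1-1/p\le1/q$, we have $\gamma/\omega\le\gamma^{1-q'/q}\le\gamma^{2/3}$. So the third condition holds for small $\epsilon$.

Let $\mathsf T=\lfloor2^m/(8\tau)\rfloor$. By (15), for small $\epsilon$,

$$\mathsf T\ge c\,\gamma^{-2}\tau^{-1/p}\ge c\,\epsilon^{-2-q'/p}.$$

Suppose that an algorithm makes at most $\mathsf T/8$ queries in expectation for every choice of keys. Let the agents pool their information. Order their queries, and let $x_1,x_2,\dots$ be the corresponding samples.

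Simulate the algorithm for at most $\mathsf T$ queries. Answer query $i$ with the $b_i$-truncated loss, where $b_i=x_1+\dots+x_{i-1}$. Condition on the algorithm's randomness, the task draws and all the samples. By Lemma 6(b) and induction, the information available before query $i$ depends only on the keys in $\mathcal V_{b_i}$. Any outputs depend only on the keys in $\mathcal V_{b_{\mathsf T+1}}$.

By Lemma 6(c), the probability that some query point or output is lucky, for its value of $b$, is at most $4(n_0\mathsf T+K)/(d_0^2\Lambda)$. Choose $\Lambda$ to make this at most $\frac18$. If no point is lucky, Lemma 6(a) shows that the simulation agrees with the real run.

By Markov's inequality, the real run exceeds $\mathsf T$ queries with probability at most $\frac18$. Likewise, $b_{\mathsf T+1}\ge2^m$ with probability at most $\frac18$. By Lemma 6(d), with probability at least $\frac58$ every output has $\|\nabla F\|>2\epsilon$.

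The mean-square gradient, averaged over the keys, therefore exceeds $\epsilon^2$. It then exceeds $\epsilon^2$ for some fixed choice of keys, so the algorithm is not $\epsilon$-accurate. ∎

### D.5 Proof of Theorem 4

Take $\tau=\omega=1$, so that the losses are noise-free. For small $\epsilon$, condition (14) holds, and (15) gives $2^m\ge c\,\epsilon^{-2}$.

Let $S_1,S_2$ be the two sets of agents. Give each odd leaf the weight $K/|S_1|$ on $S_1$, and each even leaf the weight $K/|S_2|$ on $S_2$. All other weights are zero. Let $\varrho(k)=\min\{\mathrm{dist}(k,S_1),D\}$. For $b\ge1$, define

$$t_b(k)=\begin{cases}(b-1)D+\varrho(k)&\text{if }b\text{ is odd},\\ bD-\varrho(k)&\text{if }b\text{ is even},\end{cases}\qquad b(k,t)=\#\{b\ge1:t_b(k)\le t\}.$$

Since $t_b(k)\in[(b-1)D,\,bD]$, it is nondecreasing in $b$. We use two further facts.

First, $\varrho$ changes by at most one along an edge. Hence $b(k',t)\le b(k,t+1)$ whenever $k'$ is $k$ or a neighbor of $k$.

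Second, agent $k$ has weight zero on leaf $b(k,t)+1$. Indeed, if $k$ has nonzero weight on leaf $b+1$, then $t_{b+1}(k)=bD$. This equals $t_b(k)$ for $b\ge1$, and it equals $0$ for $b=0$. In both cases $b\ne b(k,t)$.

Suppose that an algorithm uses fewer than $(2^m-1)D$ rounds and at most $\mathsf T/8$ queries in expectation, where the integer $\mathsf T$ does not depend on the dimension. Make each agent stop querying after its own $\mathsf T$-th query. This changes the run with probability at most $\frac18$.

Simulate the modified algorithm. Answer the queries that agent $k$ makes after $t$ rounds with the $b(k,t)$-truncated losses. Condition on all randomness except the keys. By the two facts, Lemma 6(b) and induction, the agent's information at that time depends only on the keys in $\mathcal V_{b(k,t)}$.

Apply Lemma 6(c) with a union bound over agents, rounds, query points and outputs. For large $\Lambda$, no point is lucky with probability at least $\frac78$, and the simulation then agrees with the modified run. At termination, $b(k,t)<2^m$ for every agent. By Lemma 6(d), all outputs of the original algorithm have $\|\nabla F\|>2\epsilon$ with probability at least $\frac34$. The algorithm is therefore not $\epsilon$-accurate. ∎
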